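# How Large Must the Input Be for κ-Join to Be Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-Join algorithm of Frisk, Fan and Koutris computes a join of size $n$ on $p$ machines with load $\tilde O(n/p^{1/\kappa})$ whenever $n\ge p^3$. Its authors conjecture that no tuple-based constant-round algorithm does better. We determine how large the input must be for this to hold: in the worst case over queries of arity $\alpha$, the answer is $n=p^{2^{\Theta(\alpha)}}$. For $\alpha\ge3$, every query of arity at most $\alpha$ requires load $\Omega(n/p^{1/\kappa})$ from such algorithms once $n\ge p^{2^{16\alpha}}$. For some queries, a new algorithm beats κ-Join by a power of $p$ up to $n=p^{2^{\Omega(\alpha)}}$. For an individual query, the transition can occur at $n=p^C$ for any rational $C\ge3$. It is undecidable whether the exponent of κ-Join is optimal, among tuple-based algorithms, for a given query at $n=p^3$.

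## 1 Introduction

In the massively parallel computation (MPC) model [7], $p$ machines evaluate a query on $n$ tuples in a constant number of communication rounds. The cost is the *load*, the largest amount of data that a machine receives in a round. The usual goal for joins is a load of the form $n/p^{1/\epsilon}$, where $\epsilon$ is a measure of the query hypergraph.

For one round, the right measure is the edge quasi-packing $\psi^*$ [19]. For several rounds, the fractional edge cover $\rho^*$ gives a lower bound [19], which is attained for binary relations [18] and for acyclic queries [15]. Some cyclic queries need a higher load [1, 14, 15]. Frisk, Fan and Koutris [11] improved the general upper bound of [2] to $\tilde O(n/p^{1/\kappa})$, where $\kappa$ is the *reduced quasi vertex-cover*. They conjectured that every reduced hypergraph needs load $\Omega(n/p^{1/\tau^*})$ in the tuple-based model, which would make their algorithm optimal.

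Their upper bound assumes $n\ge p^3$, while their conjecture does not say how $n$ compares to $p$. We show that its truth depends on this comparison.

**Our Contributions.** We study the *threshold* $C^*(\mathcal H)$ of a hypergraph. It is the exponent $C\ge3$ beyond which κ-Join has the best load exponent at $n=p^C$ among tuple-based constant-round algorithms.

- **The threshold is at most exponential in the arity** (Theorem 5.4). If the arity is at most $\alpha$, where $\alpha\ge3$, then load $\Omega(n/p^{1/\kappa})$ is necessary for all $n\ge p^{2^{16\alpha}}$. This proves the conjecture in that range. The exponent $2^{16\alpha}$ does not depend on the number of variables or relations.
- **It can be exponential in the arity** (Theorem 4.10). For every $k\ge8$ there is a reduced hypergraph of arity $3k$, with $\tau^*=\kappa\le41$, on which κ-Join can be beaten by a power of $p$ for every $3\le C\le2^{k-6}$.
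- **It can be any rational $C_0\ge3$, and comparing it with $C_0$ is undecidable** (Theorem 6.3 and Corollary 6.4). In particular, no measure computed by a mixed integer linear program, as $\kappa$ is, gives the optimal exponent of every query at $n=p^3$.

Below the threshold, the loss can be almost a factor of $p$. For each fixed $C\ge3$ and $\varepsilon>0$, there are queries with arbitrarily large $\kappa$ and load $O(n/p^{1-\varepsilon})$ at $n=p^C$ (Example 2).

**Technical Overview.** In a hard instance, the relations of an optimal edge packing should have about $n$ tuples and no other relation should have more. This forces the variables to be correlated. Yet no machine should be able to exploit the correlation.

For the lower bound, each variable sees a hidden random polynomial modulo its own random subspace. The variables are independent given the polynomial, and each packed relation acts as a randomness extractor for it. A fixed part of each subspace adjusts the relation sizes.

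For the upper bound, we apply HyperCube [4] with shares chosen from the entropies of the *output*. This improves on κ-Join unless those entropies satisfy certain linear inequalities. We build queries whose inequalities have no solution until $\log_p n$ is exponentially large, and queries whose inequalities describe a given matroid.

**Comparison to State of the Art.** The published lower bounds above $n/p^{1/\rho^*}$ that we know concern particular families: boat queries and other degree-two joins [1, 14, 15], and queries containing them after reduction [11]. The sparse product instances proposed in [11] for general queries are analyzed only in expectation. Theorem 5.4 uses a different instance and covers every query.

We know of no earlier algorithm with a worst-case exponent better than $1/\kappa$. Ours calls κ-Join as a subroutine. In Theorems 4.10 and 6.3 the queries are disjoint unions of identical components, and the gain in the exponent is positive but not quantified.

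**Other Related Work.** Polymatroids guide join evaluation in PANDA [3], and almost entropic functions describe worst-case output sizes under functional dependencies [13]. Correlation without extractable common information goes back to Gács and Körner [12]. Lemma 5.3 is a variant of the leftover hash lemma [17], and the submodularity argument in Theorem 4.10 is in the style of secret-sharing lower bounds [9]. Our undecidability result rests on a theorem of Yashfe [21], which Kupavskii and Terekhov [20] have connected to exponents in extremal set theory.

**Paper Organization.** Section 2 gives background and Section 3 defines the threshold. Section 4 presents the algorithm and Section 5 the lower bound. Section 6 constructs exact thresholds. Three proofs are deferred to Appendix A.

## 2 Preliminaries

A join query over a hypergraph $\mathcal H=(V,E)$ has one relation per edge, with at most $n$ tuples each. Every vertex lies in an edge, and the *arity* is the size of the largest edge. The hypergraph is fixed, so hidden constants and the meaning of "sufficiently large" may depend on it. The notation $\tilde O$ hides polylogarithmic factors.

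**Hypergraphs and Measures.** The *trace* of an edge $e$ on $S\subseteq V$ is $e\cap S$. The hypergraph $\mathcal H[S]$ consists of the nonempty traces, and $\mathsf{red}$ keeps only the inclusion-maximal edges. A hypergraph is *reduced* if no edge contains another. We write $\tau^*$ for the common value of a minimum fractional vertex cover and a maximum fractional edge packing. Then
$$\kappa(\mathcal H)=\max_{S\subseteq V}\tau^*(\mathsf{red}(\mathcal H[S])).$$
For vertex weights $\mathbf v$, let $\mathbf v(X)=\sum_{x\in X}v_x$. The disjoint union of $t$ copies of $\mathcal H$ is denoted $t\mathcal H$. It satisfies $\kappa(t\mathcal H)=t\kappa(\mathcal H)$ [11].

**The MPC Model.** The input is initially spread evenly, and we count this as a round. All algorithms use a constant number of rounds and are *tuple-based*: they may exchange auxiliary data such as counts, but a machine may report an output only after receiving its projection on every edge. A randomized algorithm must succeed on every input with probability $1-o(1)$.

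A *box* of size $L$ is a choice of at most $L$ tuples from each relation. It *captures* the outputs whose projections are all chosen. A successful run with load $L$ gives $p$ boxes of size $O(L)$ that together capture every output. Our lower bounds use only this fact.

We use two known algorithms.

- **κ-Join** [11] is tuple-based and has load $\tilde O(n/p^{1/\kappa})$ with high probability when $n\ge p^3$.
- **Sum-by-key** [16] starts with at most $K\ge p$ weighted records per machine. With load $O(K)$, it tells each record the total weight of its key and marks one record per key. It can also be used to compute semijoins.

**Entropy and Polymatroids.** A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. It is *almost entropic* if it is a limit of joint entropy functions of finitely valued random variables. The almost entropic polymatroids form a closed convex cone [22]. Hence, if $h$ is almost entropic, so is $X\mapsto h(X\cup\{z\})-h(\{z\})$, because a conditional entropy is an average of entropies. A matroid is almost entropic if its rank function is.

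We also use *Finner's inequality* [10]. Suppose the vertices of a hypergraph carry independent random variables, and each event $A_e$ depends only on those in $e$. Then $\Pr[\bigcap_eA_e]\le\prod_e\Pr[A_e]^{u_e}$ for every fractional edge packing $\mathbf u$.

## 3 A Threshold Measure for MPC

**Definition 3.1.** For real $C\ge3$, let $\lambda_C(\mathcal H)$ be the supremum of all $\lambda$ such that some algorithm computes every query over $\mathcal H$ with load $O(n/p^\lambda)$ when $n=\lceil p^C\rceil$. The *threshold* of $\mathcal H$ is
$$C^*(\mathcal H)=\inf\{C_0\ge3:\ \lambda_C(\mathcal H)=1/\kappa(\mathcal H)\text{ for all }C\ge C_0\}.$$

κ-Join shows that $\lambda_C\ge1/\kappa$ always holds.

**Example 1.** If $\kappa=\rho^*$, then $C^*=3$. By the AGM bound [6], some instance has $\Omega(n^{\rho^*})$ outputs, while a box of size $L$ captures at most $L^{\rho^*}$.

**Example 2.** Arrange variables in a grid with $j\ge3$ rows and $k\ge2$ columns. Take as edges the columns and the complements of the rows. This hypergraph is reduced, and $\kappa\ge\tau^*\ge k$ because the columns are disjoint.

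If each row is viewed as one variable, the complements form a Loomis–Whitney join, which has $\kappa=j/(j-1)$ [11]. κ-Join computes it with load $L=\tilde O(n/p^{(j-1)/j})$. By the AGM bound, each machine obtains $O(L^{j/(j-1)})$ results. Semijoins with the columns then finish the query with load $\tilde O(n^{j/(j-1)}/p)$. Hence
$$\lambda_C\ge1-\frac{C}{j-1}\qquad\text{for every }k.$$
For $j=8$, $k=2$ and $n=p^3$, the load is $\tilde O(n/p^{4/7})$, which is below $n/p^{1/\tau^*}$.

Example 2 gives thresholds that grow at least linearly with the arity. The true worst-case growth is exponential.

**Theorem 3.2.** *For every $\alpha\ge24$,*
$$2^{\lfloor\alpha/3\rfloor-6}\ \le\ \sup\{C^*(\mathcal H):\mathcal H\text{ has arity at most }\alpha\}\ \le\ 2^{16\alpha}.$$

The two inequalities follow from Theorems 4.10 and 5.4.

## 4 Upper Bound

We give a sufficient condition for beating κ-Join, and then construct queries that satisfy it.

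### 4.1 Shares for a Polymatroid

For intuition, suppose that $n=s^m$ and that there are $s^\kappa$ machines, so κ-Join has load about $s^{m-1}$. Suppose also that the output has about $s^{h(X)}$ distinct projections on each set $X$. Hashing each variable $x$ into $s^{v_x}$ buckets should leave about $s^{h(X)-\mathbf v(X)}$ of these projections in each cell.

**Definition 4.1.** A vector $\mathbf v\ge0$ is *consistent* with a polymatroid $h$ if $\mathbf v(X)\le h(X)$ for all $X$. The *residual* is then
$$h^{\mathbf v}(Y)=\min_{X\supseteq Y}\big(h(X)-\mathbf v(X)\big).$$

The residual is a polymatroid; submodularity follows by taking the union and intersection of two minimizers. A vector $\mathbf w\ge0$ is consistent with $h^{\mathbf v}$ exactly when $\mathbf v+\mathbf w$ is consistent with $h$, and then $(h^{\mathbf v})^{\mathbf w}=h^{\mathbf v+\mathbf w}$.

The *support* of $h$ is $\{x:h(\{x\})>0\}$. A nonnegative vector that vanishes outside the support becomes consistent when scaled by a small positive factor.

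**Definition 4.2.** A polymatroid $h$ is *$m$-bounded* if $h(e)\le m$ for every edge $e$. It is *$m$-easy* if some consistent $\mathbf v$ with $\mathbf v(V)\le\kappa$ satisfies $h^{\mathbf v}(e)<m-1$ for every edge $e$.

The next lemma carries the share construction of [11] over to polymatroids.

**Lemma 4.3.** *Let $h$ be $\mu$-bounded with support $S$, and let $0\le\theta\le\mu$.*

1. *If $\mathbf w$ is a fractional vertex cover of $\mathsf{red}(\mathcal H[S])$ and $\theta\mathbf w$ is consistent, then $h^{\theta\mathbf w}$ is $(\mu-\theta)$-bounded.*
2. *There is a consistent $\mathbf v$ with $\mathbf v(V)\le\kappa\theta$ such that $h^{\mathbf v}$ is $(\mu-\theta)$-bounded.*

*Proof.* **(1)** If $e\cap S=\emptyset$, then $h(e)=0$. Otherwise some edge $e'\supseteq e\cap S$ has $\mathbf w(e')\ge1$, and
$$h^{\theta\mathbf w}(e)\le h(e\cup e')-\theta=h(e')-\theta\le\mu-\theta.$$

**(2)** We use induction on $|S|$. The case $S=\emptyset$ is trivial. Take a minimum cover $\mathbf w$ of $\mathsf{red}(\mathcal H[S])$ and the largest $\beta\le\theta$ for which $\beta\mathbf w$ is consistent. If $\beta=\theta$, apply (1).

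Otherwise $h(X)=\beta\mathbf w(X)$ for some $X$ with $\mathbf w(X)>0$. The residual vanishes on $X$, so its support is smaller than $S$. By (1) it is $(\mu-\beta)$-bounded, and we apply the induction hypothesis with $\theta-\beta$. ∎

### 4.2 One Key Lemma

We need a standard partitioning fact (see [5]), proved in Appendix A for completeness.

**Lemma 4.4.** *For some $\Lambda=(\log n)^{O(1)}$, every set of at most $n^{|E|}$ tuples over $V$ has a partition into at most $\Lambda$ parts with the following property. Within a part, for every $X\subseteq V$, the nonempty fibers of $\pi_X$ differ in size by a factor of at most $\Lambda$.*

Let $\mathcal V$ be a finite set of share vectors. For each $\mathbf v\in\mathcal V$, hash every variable $x$ into $\lceil s^{v_x}\rceil$ buckets, using independent universal hash functions. A *cell* consists of a vector $\mathbf v\in\mathcal V$ and one bucket per variable. Every output lies in exactly $|\mathcal V|$ cells.

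**Lemma 4.5.** *Suppose every $m$-bounded almost entropic polymatroid is $m$-easy. Then there are $\gamma\in(0,1)$ and a finite set $\mathcal V$ of vectors of total weight at most $\kappa$ such that the following holds for large $s$. For every query with $n=s^m$, one can assign to each cell a box of size $s^{m-1-2\gamma}$, depending on the hash functions, so that each output is captured by the box of one of its own cells with probability $1-O(s^{-\gamma})$.*

*Proof.* The $m$-bounded almost entropic polymatroids form a compact set. For each member $h$, choose a witness $\mathbf v_h$ of easiness and $\eta_h\in(0,1)$ with $h^{\mathbf v_h}(e)\le m-1-6\eta_h$ for all $e$. Finitely many of the open sup-norm balls with center $h$ and radius $\eta_h$ cover the set. Let $\mathcal V$ consist of their vectors, and let $\gamma$ be their smallest radius.

Partition the output by Lemma 4.4 and fix a part $T$. Let $h_T$ be the entropy function, in base $s$, of a uniform tuple of $T$. It is $m$-bounded and almost entropic, so it lies in one of the chosen balls. Let $h$, $\eta$ and $\mathbf v$ be the center, radius and vector of that ball.

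Every value of $\pi_XT$ has probability within a factor $\Lambda$ of $s^{-h_T(X)}$. Thus, for $U\subseteq X$, a value on $U$ extends to at most $\Lambda^2s^{h_T(X)-h_T(U)}$ values on $X$.

Fix $o\in T$ and an edge $e$, and let $X\supseteq e$ attain $h^{\mathbf v}(e)$. Classify the tuples of $\pi_XT$ by the set $U$ on which they agree with $o$. The expected number that hash like $o$ on all of $X$ is at most
$$\sum_{U\subseteq X}\Lambda^2s^{h_T(X)-h_T(U)-\mathbf v(X\setminus U)}\le2^{|V|}\Lambda^2s^{h(X)-\mathbf v(X)+2\eta}\le2^{|V|}\Lambda^2s^{m-1-4\gamma},$$
where we used $\mathbf v(U)\le h(U)$.

For each cell $c$ of $\mathbf v$ and each edge $e$, put $\pi_e(T\cap c)$ into the box of $c$ if it has at most $\Lambda^2s^{m-1-3\gamma}$ tuples. By Markov's inequality, $o$ is captured with probability $1-O(s^{-\gamma})$. Over all parts, a box receives at most $\Lambda^3s^{m-1-3\gamma}\le s^{m-1-2\gamma}$ tuples per edge. ∎

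### 4.3 The Algorithm

The algorithm computes a query over $t\mathcal H$, where $t\ge\kappa+2$ and $\kappa=\kappa(\mathcal H)$. For $n=\lceil p^C\rceil$, put
$$m=Ct\kappa,\qquad s=n^{1/m},\qquad L=s^{m-1-\gamma},$$
with $\gamma$ and $\mathcal V$ from Lemma 4.5. Note that $s^{t\kappa}=\Theta(p)$.

**Intuition.** Lemma 4.5 does not say how to find the boxes. However, evaluating one component on all $p$ machines is far cheaper than our target load. We can therefore count how often each input tuple is used in each cell, and keep the most used tuples.

The first two phases run once for each component.

**1-Evaluation.** Run κ-Join on the component with all $p$ machines. Each machine keeps its outputs locally and marks them *open*. Copies of an output on different machines are counted separately.

**2-Selection.** Repeat the following a constant number of times.

1. Broadcast fresh hash functions.
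2. For each cell $c$, compute the number $N_c$ of open outputs in $c$. For each input tuple $a$, compute the number $N_{c,a}$ of these outputs that project to $a$.
3. Create a box for $c$ from the tuples with $N_{c,a}>N_c/L$.
4. Close every output that is captured by the new box of one of its cells.

**3-Combination.** Form all combinations of one box per component and distribute them evenly among the machines. Each machine receives the tuples of its combinations and reports the outputs they capture.

### 4.4 Correctness and Load Analysis

**Theorem 4.6.** *Let $C\ge3$, let $t\ge\kappa(\mathcal H)+2$ be an integer, and put $m=Ct\kappa(\mathcal H)$. If every $m$-bounded almost entropic polymatroid for $\mathcal H$ is $m$-easy, then $\lambda_C(t\mathcal H)>1/\kappa(t\mathcal H)$.*

*Proof.* We first show that all outputs get closed. Suppose an iteration starts with $\Phi$ open outputs. In expectation, the boxes of Lemma 4.5 miss $O(s^{-\gamma}\Phi)$ of them.

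Any other output that stays open lies in a cell $c$ and uses a tuple that belongs to the lemma's box for $c$ but was not selected. Such a tuple accounts for at most $N_c/L$ open outputs of $c$. The number of these outputs is therefore at most
$$\sum_c|E|\,s^{m-1-2\gamma}\,N_c/L=|E|\,|\mathcal V|\,s^{-\gamma}\Phi.$$
Initially $\Phi\le pn^{|E|}=s^{O(1)}$. After a constant number of iterations, the expected number of open outputs is $o(1)$. When none remain, the last phase reports the whole join.

We now bound the load. The first phase has load $\tilde O(n/p^{1/\kappa})=\tilde O(s^{m-t})$.

There are $O(s^\kappa)$ cells. In the second phase, a machine creates one local count per cell, and at most one per pair of a cell and an input tuple that it holds. Sum-by-key thus has load $\tilde O(s^{m-2})$, since $t\ge\kappa+2$. It also tells the machine which of its outputs to close.

Each box has size at most $L$, and there are $O(s^{t\kappa})=O(p)$ combinations. In the last phase each machine receives $O(1)$ boxes, every tuple being sent by the holder of its marked record. The total load is $O(L)=O(n/p^{(1+\gamma)/(t\kappa)})$. ∎

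### 4.5 Queries with a Large Threshold

Let $k\ge4$. Take a finite set $N$ with subsets $B_1,\dots,B_k$, and a disjoint set $W=\{w_0,\dots,w_k\}$. Put $D_j=B_j\cup(W\setminus\{w_j\})$ for $1\le j\le k$. Let $\mathcal X$ be an antichain of subsets of $N\cup W$ such that:

- each member misses at most two elements of $W$ and contains none of $D_1,\dots,D_k$;
- each set $(N\cup W)\setminus\{w_i,w_j\}$ with $i\ne j$ is a member.

**Definition 4.7.** The *core* of these data has the additional vertices $x_0,y,z,a_1,a_2,a_3,b_1,b_2,b_3$. Its edges are:

- the *blocks* $D_1,\dots,D_k$ and $D_0=\{x_0,w_1,\dots,w_k\}$;
- the *filters* $X\cup\{z\}$ for $X\in\mathcal X$;
- $P=\{y,z\}$ and $G=\{y,a_1,b_1\}$;
- the six binary edges of the triangles $a_1a_2a_3$ and $b_1b_2b_3$.

Let $\mathbf v^\circ$ give weight $1/k$ to each vertex of $W$, weight $1$ to $z$, and weight $1/2$ to each triangle vertex. Let $V^\circ$ be the set of these vertices. The following case analysis is carried out in Appendix A.

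**Lemma 4.8.** *Every core $\mathcal H$ is reduced and has the following properties.*

1. *$\tau^*=\kappa=5+1/k$, and $\mathbf v^\circ$ is a minimum cover.*
2. *If $S\not\supseteq V^\circ$, then $\tau^*(\mathsf{red}(\mathcal H[S]))\le5$.*
3. *For each $j$, the edges other than $D_j$ have a cover of weight $5$ supported in $V^\circ$.*

These properties force lower bounds on any polymatroid that is not easy.

**Lemma 4.9.** *Let $m\ge2$. If a polymatroid $h$ on a core is $m$-bounded and not $m$-easy, then*
$$h(D_j\cup\{z\})\ge m+1\qquad(1\le j\le k).\tag{1}$$

*Proof.* Suppose that $\theta\mathbf v^\circ$ is consistent for some $\theta\in[0,1)$. Its residual $g$ is $(m-\theta)$-bounded. We claim that the support of $g$ contains $V^\circ$, and that $g(D_j)=m-\theta$.

If the first assertion fails, take $\mathbf w$ from Lemma 4.8(2) and apply Lemma 4.3(1). If only the second fails, take $\mathbf w$ from Lemma 4.8(3). In both cases $\mathbf w(V)\le5$, and for small $\beta\in(0,1-\theta)$ the vector $\beta\mathbf w$ is consistent with $g$ and leaves an $(m-\theta-\beta)$-bounded residual.

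By Lemma 4.3(2), we can lower this bound by a further $1-\theta-5\beta/\kappa$. The total weight used is at most $\kappa$. The final bound is $m-1-\beta(1-5/\kappa)<m-1$, so $h$ is $m$-easy. This contradiction proves the claim.

By the first assertion, any consistent $\theta<1$ can be increased. Consistency is a closed condition, so $\theta\mathbf v^\circ$ is consistent for all $\theta\le1$. Since $\mathbf v^\circ(D_j\cup\{z\})=2$, the second assertion gives $h(D_j\cup\{z\})-2\theta\ge m-\theta$ for all $\theta<1$. Let $\theta\to1$. ∎

**Theorem 4.10.** *For every $k\ge8$ there is a reduced hypergraph with arity $3k$, with $24k+80$ vertices and with $\tau^*=\kappa\le41$, such that $\lambda_C>1/\kappa$ for all $3\le C\le2^{k-6}$.*

*Proof.* Let $N$ be the disjoint union of $k$ pairs $B_j=\{x_j,x_j'\}$. Let $\mathcal X$ consist of the sets $(N\cup W)\setminus\{w_i,w_j\}$ and the sets $T\cup W$, where $T$ contains exactly one element of each pair. The core $\mathcal H$ has arity $3k$ and $3k+10$ vertices. We take $8\mathcal H$, so that $m=8C(5+1/k)\le41C<2^k-1$.

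Suppose that $h$ is $m$-bounded and not $m$-easy. For $A\subseteq N$, put
$$\Delta(A)=m+1-h(A\cup W\cup\{z\}).$$
This function is supermodular. By (1), $\Delta(A)\le0$ if $A$ contains a pair. If $A$ contains one element from each of the first $j-1$ pairs, it follows that
$$\Delta(A)\ge\Delta(A\cup\{x_j\})+\Delta(A\cup\{x_j'\}).$$
The filters give $\Delta(T)\ge1$ for each of the $2^k$ sets $T$. Hence $m+1\ge\Delta(\emptyset)\ge2^k$, a contradiction. Theorem 4.6 now applies. ∎

## 5 Lower Bound

Let $\mathcal H$ have arity at most $\alpha$, where $\alpha\ge3$. We will construct a set $J$ of tuples and take its projections as the relations.

We may assume that $\mathcal H$ is reduced and has $\tau^*=\kappa$. Otherwise, construct $J$ for a hypergraph $\mathsf{red}(\mathcal H[S])$ that attains $\kappa$, and give the variables outside $S$ a constant value. Every relation is then no larger than some relation of the reduced hypergraph.

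Fix a minimum cover $\mathbf v$, and a maximum packing $\mathbf u$ that is a vertex of the packing polytope. Call an edge *packed* if $u_e>0$. By complementary slackness, $\mathbf v(e)=1$ for packed edges.

### 5.1 A Balancing Step

The following lemma will equalize the relation sizes. It is the only place where we use that $\mathcal H$ is reduced.

**Lemma 5.1.** *Given $\beta_e\in[0,4^{-\alpha}]$ for each packed edge, there is a random set $I\subseteq V$ with $\Pr[e\subseteq I]=\beta_e$ for packed edges and $\Pr[e\subseteq I]\ge4^{-\alpha}$ for all other edges.*

*Proof.* The incidence vectors of the packed edges are linearly independent, since otherwise $\mathbf u$ could be perturbed in two opposite directions. A nonzero term of a nonzero maximal minor gives distinct representatives $x_e\in e$.

Draw a uniform subset $I_0\subseteq V$. For each packed $e\subseteq I_0$, independently delete $x_e$ with probability $1-\xi_e$. Let $I$ be the remaining set.

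For any edge $e$, let $r_e(\xi)$ be the probability that $e\subseteq I_0$ and no vertex of $e$ is deleted on account of an edge other than $e$. At most $\alpha$ other packed edges have their representative in $e$. Each of them has a vertex outside $e$, and causes no deletion if that vertex is absent from $I_0$. Thus $r_e(\xi)\ge2^{-\alpha}\cdot2^{-\alpha}$.

Now $\Pr[e\subseteq I]$ equals $\xi_er_e(\xi)$ if $e$ is packed, and $r_e(\xi)$ otherwise. The continuous map $\xi\mapsto(\beta_e/r_e(\xi))_e$ sends the unit cube to itself. By Brouwer's theorem it has a fixed point, which gives the required probabilities. ∎

### 5.2 The Instance

Let $q$ be a large power of two and let $d=128\alpha$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $\mathbb F_q[Y_1,\dots,Y_\alpha,Z_1,\dots,Z_\alpha]$. Let $\mathcal A\subseteq\mathcal P_d$ consist of those that involve only the $Y_i$. We have
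$$\dim\mathcal P_d=\binom{130\alpha}{2\alpha}\le(65\mathrm e)^{2\alpha}<2^{15\alpha},\qquad\dim\mathcal A=\binom{129\alpha}{\alpha}\ge128^\alpha.$$

**Parameters.** Put $d_x=1+\lfloor(d-\alpha)v_x\rfloor$ and $d_e=\sum_{x\in e}d_x$. For every edge, put $b_e=(2\alpha+1)d_e$. Since $v_x\le1$, we have $b_e\le384\alpha^3$.

A packed edge satisfies $d-\alpha<d_e\le d$. Hence $k_e:=\dim\mathcal P_{d-d_e}\le\binom{3\alpha}{\alpha}\le8^\alpha$. Because $384\alpha^3+8^\alpha\le32^\alpha$ for $\alpha\ge3$, we may apply Lemma 5.1 with
$$\beta_e=(b_e+8^\alpha-k_e)/\dim\mathcal A.$$

**Fixed subspaces.** Choose a basis of $\mathcal A$ over $\mathbb F_2$. Label its elements with subsets of $V$ in proportion to the distribution of $I$, rounding each count by at most one. Let $U_x$ be the $\mathbb F_2$-span of the elements whose label contains $x$, and let $U_e=\bigcap_{x\in e}U_x$. Then
$$|U_e|=\Theta(q^{b_e+8^\alpha-k_e})\ \text{ for packed }e,\qquad|U_e|=\Omega(q^{b_e+8^\alpha})\ \text{ otherwise}.\tag{2}$$

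**A random tuple.** Draw a uniform polynomial $g\in\mathcal P_d$. Independently for each variable $x$, draw a *seed* $\sigma_x$, which is a list of $d_x$ uniform elements of $\mathcal P_1$. Let $f_x$ be their product, and put
$$K_x=U_x+\{\text{multiples of }f_x\text{ in }\mathcal P_d\}.$$
The random tuple $o$ gives variable $x$ the value $(\sigma_x,\,g+K_x)$. The seeds of an edge $e$ take $q^{b_e}$ values. Given these seeds, $\pi_eo$ carries the same information as the coset of $g$ modulo $K_e=\bigcap_{x\in e}K_x$.

The seeds of a packed edge are *regular* if two conditions hold:

- their $d_e$ affine forms are nonconstant and pairwise non-proportional;
- the first forms of the seeds $\sigma_x$, $x\in e$, have linearly independent $Z$-parts.

Let $J$ be the set of outcomes of $o$ in which all packed edges have regular seeds. Since edges have at most $\alpha$ vertices, $\Pr[o\in J]=1-O(1/q)$.

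### 5.3 Analysis

Put $\nu=\dim\mathcal P_d-8^\alpha$ and $f_e=\prod_{x\in e}f_x$.

**Lemma 5.2.** *Every edge has $|\pi_eJ|=O(q^\nu)$. For a packed edge, every tuple of $\pi_eJ$ has probability $\Theta(q^{-\nu})$.*

*Proof.* If $e$ is not packed, then $K_e\supseteq U_e$. By (2), there are at most $q^{b_e}|\mathcal P_d|/|U_e|=O(q^\nu)$ tuples.

If $e$ is packed and its seeds are regular, we claim that
$$K_e=U_e\oplus f_e\mathcal P_{d-d_e}.$$
By regularity, we can substitute affine functions of the $Y_i$ for the $Z_i$ so that the first form of every seed of $e$ vanishes. This substitution kills each $f_x$, $x\in e$, and fixes $\mathcal A$. In particular, the sum is direct. It is clearly contained in $K_e$.

Conversely, suppose that a polynomial $\phi$ equals $c_x+f_x\psi_x$ with $c_x\in U_x$ for every $x\in e$. The substitution shows that all the $c_x$ equal a single $c\in U_e$. Then $\phi-c$ is divisible by the pairwise coprime $f_x$, and hence by $f_e$, which has degree $d_e$. This proves the claim.

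By (2), each tuple of $\pi_eJ$ has probability $q^{-b_e}|U_e|\,q^{k_e}/|\mathcal P_d|=\Theta(q^{-\nu})$. The size bound follows. ∎

**Lemma 5.3.** *Let $e$ be packed, let $A$ be a set of tuples over $e$, and put $F(g)=\Pr[\pi_eo\in A\mid g]$. Then $\operatorname{Var}F\le(d/q)\,\mathbb EF$.*

*Proof.* Write $F=\mathbb E_\sigma F_\sigma$, where $F_\sigma$ is the indicator of the event for fixed seeds $\sigma$. The characters of $\mathcal P_d$ are $g\mapsto(-1)^{\operatorname{Tr}\ell(g)}$, indexed by the $\mathbb F_q$-linear functionals $\ell$. The function $F_\sigma$ is invariant under translation by $f_e\mathcal P_{d-d_e}$. So $\widehat F_\sigma(\ell)=0$ unless $\ell$ vanishes on this subspace.

Fix $\ell\ne0$. Products of $d$ affine forms span $\mathcal P_d$. Therefore $\ell(l_1\cdots l_d)$ is a nonzero polynomial of degree $d$ in the coefficients of $l_1,\dots,l_d$. By the Schwartz–Zippel lemma, it vanishes on random forms with probability at most $d/q$. Appending $d-d_e$ fresh random forms to $\sigma$ shows that $\ell$ vanishes on $f_e\mathcal P_{d-d_e}$ with probability at most $d/q$.

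The Cauchy–Schwarz inequality now gives $\widehat F(\ell)^2\le(d/q)\,\mathbb E_\sigma\widehat F_\sigma(\ell)^2$. Sum over $\ell\ne0$ and use Parseval's identity. ∎

**Theorem 5.4.** *Let $\alpha\ge3$ and let $\mathcal H$ have arity at most $\alpha$. For all sufficiently large $p$ and all $n\ge p^{2^{16\alpha}}$, there is a query over $\mathcal H$ on which every tuple-based constant-round algorithm has load $\Omega(n/p^{1/\kappa})$.*

*Proof.* By Lemma 5.2, we can choose $q=\Theta(n^{1/\nu})$ so that every relation has at most $n$ tuples. Since $\nu<2^{15\alpha}$, we have $q=\Omega(p^8)$.

Let $\delta=\frac12(4p)^{-1/\kappa}$. Consider a box of size $c\delta n$ for a small constant $c>0$. For each packed edge, let $F_e$ be the function of Lemma 5.3 for the tuples in the box. Lemma 5.2 gives $\mathbb EF_e\le\delta$. By Lemma 5.3 and Chebyshev's inequality, $\Pr[F_e>2\delta]\le d/(q\delta)$.

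Given $g$, the variables of $o$ are independent. Finner's inequality bounds the probability that the box captures $o$ by
$$\mathbb E_g\prod_{e\text{ packed}}F_e(g)^{u_e}\le(2\delta)^\kappa+\frac{|E|\,d}{q\delta}\le\frac1{2p}$$
for large $p$. Thus $p$ such boxes capture $o$ with probability at most $1/2$. Every tuple of $J$ is an output and $\Pr[o\in J]>1/2$, so some output is missed. ∎

## 6 Exact Thresholds

We now build cores for which Theorem 4.6 is tight. Fix a rational $C_0\ge3$ and a matroid $M$. List all its bases as $B_1,\dots,B_k$, with repetitions if needed to make $k\ge4$.

Choose an integer $t\ge8$ such that $m_0=C_0t(5+1/k)$ is an integer greater than $k+\operatorname{rank}M$. Add coloops to $M$, and hence to each $B_j$, until the rank is $m_0-k$. This does not change whether $M$ is almost entropic. Let $N$ be the resulting ground set.

Let $\widehat M$ be obtained by also adding the elements of $W$ as coloops. It has rank $m_0+1$, and each $D_j$ with $j\ge1$ is an independent set of size $m_0$. The flats of $\widehat M$ of rank $m_0-1$ satisfy both conditions on $\mathcal X$ in Section 4.5. Let $\mathcal H_M$ be the resulting core.

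**Lemma 6.1.** *Suppose that an $m$-bounded almost entropic polymatroid $h$ on $\mathcal H_M$ satisfies (1). Then $m\ge m_0$. If $m=m_0$, then $M$ is almost entropic.*

*Proof.* Put $f(A)=h(A\cup\{z\})-h(\{z\})$, which is almost entropic. For $j\ge1$ and $x\in D_j$, the closure of $D_j\setminus\{x\}$ belongs to $\mathcal X$. Comparing its filter with (1) gives
$$f(D_j)-f(\operatorname{cl}(D_j\setminus\{x\}))\ge1.\tag{3}$$
By submodularity, adding $x$ to any subset of this closure increases $f$ by at least one. Hence $m\ge h(D_j)\ge f(D_j)\ge|D_j|=m_0$.

Suppose that $m=m_0$. Then $f(I)=|I|$ for all $I\subseteq D_j$. Given $A\subseteq N$, take a maximal independent set $I\subseteq A$ and a basis $B_j\supseteq I$. Clearly $f(A)\ge|I|$.

For each $x\in D_j\setminus I$, the closure of $D_j\setminus\{x\}$ contains $A$. Adding these $m_0-|I|$ elements to $A$ one at a time gives
$$f(A\cup D_j)\ge f(A)+m_0-|I|.$$
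On the other hand, (3) with $x=w_0$ gives $f(A\cup D_j)\le(m_0-1)+f(\{w_0\})=m_0$. Thus $f(A)=|I|$, and $f$ restricts to the rank function of $M$. ∎

In the other direction, an almost entropic matroid yields a hard instance. The construction is in Appendix A.

**Lemma 6.2.** *Let $M$ be almost entropic and let $\varepsilon\in(0,1)$. Let $r\le q$ be powers of four, with $q$ sufficiently large. There is a random tuple over $\mathcal H_M$ that takes at most $q^{m_0+\varepsilon}$ values on each edge, and that every box of size $q^{m_0-\varepsilon}/r$ captures with probability at most $2r^{-(5+1/k)}\log_2q$.*

**Theorem 6.3.** *From a rational $C_0\ge3$ and a matroid $M$, one can compute a reduced hypergraph with $\tau^*=\kappa$ and the following properties.*

1. *$\lambda_C>1/\kappa$ for all $3\le C<C_0$.*
2. *If $M$ is almost entropic, then $\lambda_C=1/\kappa$ for all $C\ge C_0$, so $C^*=C_0$.*
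3. *Otherwise, $\lambda_{C_0}>1/\kappa$ and $C^*>C_0$.*

*Proof.* Take $t\mathcal H_M$, which has $\kappa=t(5+1/k)$ and $m_0=C_0\kappa$.

**(1)** Here $m=C\kappa<m_0$. By Lemmas 4.9 and 6.1, every $m$-bounded almost entropic polymatroid on the core is $m$-easy. Apply Theorem 4.6.

**(2)** Let $s=p^{1/\kappa}$, so that $n\ge s^{m_0}$, and fix $\varepsilon\in(0,1)$. Let $q$ be the largest power of four with $q^{m_0+\varepsilon}\le n$. Let $r$ be the largest power of four not exceeding $\min\{q,s\}$. Then
$$r=\Omega(s^{1-\varepsilon}),\qquad L_0:=q^{m_0-\varepsilon}/r=\Omega(n^{1-2\varepsilon}/s).$$
Use independent copies of the tuple of Lemma 6.2 in the $t$ components, and let each relation contain all the values that can occur. A box of size $L_0$ captures the combined tuple with probability $\tilde O(r^{-\kappa})=\tilde O(p^{\varepsilon-1})$.

Suppose that $p$ boxes of size $L\le L_0$ capture every output. Merging them in groups of $\lfloor L_0/L\rfloor$ gives at most $2pL/L_0+1$ boxes of size $L_0$. Hence $L=\tilde\Omega(L_0p^{-\varepsilon})=\tilde\Omega(n^{1-3\varepsilon}/s)$. Since $\varepsilon$ is arbitrary, $\lambda_C\le1/\kappa$.

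**(3)** By Lemma 6.1, no $m_0$-bounded almost entropic polymatroid satisfies (1) with $m=m_0$. The same holds for all $m$ slightly above $m_0$, since otherwise a limit point would be such a polymatroid. Lemma 4.9 and Theorem 4.6 give $\lambda_C>1/\kappa$ on an interval $[C_0,C_1]$ with $C_1>C_0$. ∎

**Corollary 6.4.** *Every rational $C_0\ge3$ is the threshold of some hypergraph. For each such fixed $C_0$, it is undecidable whether a given hypergraph has $\lambda_{C_0}=1/\kappa$, and it is undecidable whether it has $C^*\le C_0$.*

*Proof.* A free matroid is almost entropic, which gives the first claim. Yashfe [21, Theorem 1 and the equivalent form stated after it] proves that no algorithm decides whether a finite matroid is almost entropic. Theorem 6.3 reduces that problem to each of the other two. ∎

## 7 Conclusion

Among tuple-based constant-round algorithms, κ-Join is optimal up to logarithmic factors for all queries of arity $\alpha$ once $\log_pn$ reaches $2^{O(\alpha)}$, and this exponential dependence is necessary. We have not optimized the constants in Theorem 3.2, and the right base of the exponential remains open. We also leave open the smallest arity at which κ-Join can be beaten for $n=p^3$.

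## A Missing Proofs

### A.1 Section 4

*Proof of Lemma 4.4.* Let $J$ be the given set. Classify each tuple by the sizes of its fibers in $J$, rounded down to powers of two. There are at most $A=(1+|E|\log_2n)^{2^{|V|}}$ classes. Take a largest class, and let $d_X$ be its rounded fiber size for $X$. This class has at most $|J|/d_X$ values on $X$.

Repeatedly delete from the class any nonempty $X$-fiber with fewer than $d_X/(2^{|V|+1}A)$ tuples. At most $|J|/(2A)$ tuples are deleted in total, so at least $|J|/(2A)$ remain. Their nonempty $X$-fibers differ in size by a factor of at most $2^{|V|+2}A$. Remove this part from $J$ and repeat. The process ends after $O(A\log n)$ parts. ∎

*Proof of Lemma 4.8.* The blocks are pairwise incomparable on $W$, and no filter contains a block. Each filter contains $z$ and elements of $W$, so it could lie only in another filter, which the antichain condition excludes. The remaining edges are maximal by inspection. So the core is reduced.

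**(2)** It suffices to find weights on $S$ under which every nonempty trace lies in a trace of weight at least one.

We first handle $G$ and the triangles with weight at most $3$. A triangle contained in $S$ gets weight $1/2$ on each vertex. Call the other triangles *incomplete*. The surviving vertices of an incomplete triangle lie in one edge, and we put weight $1$ on one of them, if there is any. If $i$ triangles are incomplete, add weight $i/2$ to a vertex of $G\cap S$, if there is any, choosing $y$ whenever $y\in S$.

It remains to handle $P$, the blocks and the filters with weight at most $2$.

*Case 1: $z\notin S$.* The trace of $P$ lies in that of $G$. If $|S\cap W|\ge4$, put weight $1/2$ on four of these vertices. Every block and filter contains at least two of them. Otherwise $S$ misses two vertices of $W$, so one filter contains $S\cap(N\cup W)$. Then only this filter and $D_0$ need weight.

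*Case 2: $z\in S$ and some $w_i\notin S$.* Weight $1$ on $z$ handles $P$ and the filters. For $j\ge1$, the trace of $D_j$ lies in a filter unless $W\setminus\{w_j\}\subseteq S$. If $w_i$ is the only missing vertex of $W$, only $D_0$ and $D_i$ remain, and weight $1$ on some $w_l$ with $l\notin\{0,i\}$ handles both. Otherwise only $D_0$ remains.

*Case 3: $W\cup\{z\}\subseteq S$.* Some triangle is incomplete. Put weight $1/k$ on each vertex of $W$ and weight $1/2$ on $z$. This handles the blocks and the filters. If $y\in S$, it already has weight at least $1/2$, so $P$ is covered. Otherwise the trace of $P$ lies in a filter.

**(1)** The vector $\mathbf v^\circ$ is a cover of weight $5+1/k$. A packing of the same weight gives $1/k$ to each block, $1$ to $P$ and $1/2$ to each triangle edge. Moreover, $\mathbf v^\circ$ covers $\mathcal H[S]$ whenever $S\supseteq V^\circ$. Together with (2), this determines $\kappa$.

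**(3)** In $\mathbf v^\circ$, replace the weights on $W$ by weight $1$ on $w_j$. ∎

### A.2 Section 6

*Proof of Lemma 6.2.* Write $m=m_0$.

**The matroid variables.** We use type classes, as in [8]. Choose random variables indexed by $N$, with rational probabilities, whose entropies in bits are within $\varepsilon/2$ of the rank function. Let $\ell=\log_2q-O(1)$ be a multiple of all the denominators. Let $\Omega$ be the set of sequences of $\ell$ samples that have exactly this empirical distribution, viewed as tuples over $N$.

Permuting the samples acts transitively on $\Omega$. So every projection of a uniform element of $\Omega$ is uniform on its range. By Stirling's formula, for large $q$,
$$q^{\operatorname{rank}A-\varepsilon}\le|\pi_A\Omega|\le q^{\operatorname{rank}A+\varepsilon}\qquad(A\subseteq N).$$

**The relation on $G$.** As in the boat lower bounds [14, 15], we use a sparse random relation. We claim that some map $\phi:[q^{m-1}]\times[q]\to[q^{m/2}]^2$ has the following property. Whenever $|Y'|=q^{m-1}/r$ and $|A'|=|B'|=q^{m/2}/\sqrt r$,
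$$\Pr_{y,i}\big[y\in Y',\ \phi(y,i)\in A'\times B'\big]\le2r^{-2}\log_2q.\tag{4}$$

Choose $\phi$ uniformly at random. For fixed sets, the number of qualifying pairs $(y,i)$ is binomial with mean $\mu=q^m/r^2$. By the Chernoff bound, it exceeds $2\mu\log_2q$ with probability at most $q^{-2\mu}$. Since $r\le q$ and $m\ge4$, we have $\mu\ge|Y'|$ and $\mu\ge q^{m/2}$. The number of triples of sets is therefore at most $(\mathrm er)^{|Y'|}4^{q^{m/2}}\le(4\mathrm eq)^\mu$. A union bound proves the claim. Fix such a map.

**The random tuple.** Draw the following independently and uniformly:

- the variables of $N$, jointly, from $\Omega$;
- $w_0,\dots,w_k$, $z$ and an index $i$ from $[q]$;
- $x_0$ from $[q^{m-k}]$ and $y$ from $[q^{m-1}]$;
- $a_2,a_3,b_2,b_3$ from $[q^{m/2}]$.

Set $(a_1,b_1)=\phi(y,i)$. Every edge takes at most $q^{m+\varepsilon}$ values. For a filter, this holds because its flat has rank $m-1$.

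**The capture probability.** Fix a box of size $q^{m-\varepsilon}/r$. Each block is uniform on at least $q^{m-\varepsilon}$ values, so it lands in the box with probability at most $1/r$. Regard all of $N$ as one random variable. Each random variable then occurs in at most $k$ of the $k+1$ blocks. By Finner's inequality, all blocks land in the box with probability at most $r^{-(k+1)/k}$.

The edge $P$ and the triangles are jointly independent of the blocks. Let $F_P(y)$ be the probability over $z$ that $P$ lands in the box. It takes values in $[0,1]$ and has mean at most $1/r$.

Let $F_a(a_1)$ be $r$ times the probability over $a_2,a_3$ that all three edges of the first triangle land in the box. The edge $\{a_2,a_3\}$ alone shows that $F_a\le1$. By Finner's inequality, the mean of $F_a$ over a uniform $a_1$ is at most $r\cdot r^{-3/2}=r^{-1/2}$. Define $F_b$ in the same way.

The probability that $P$ and both triangles land in the box is
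$$r^{-2}\,\mathbb E_{y,i}\big[F_P(y)F_a(a_1)F_b(b_1)\big].$$
This expression is linear and monotone in each of the three functions. Under the stated constraints, it is therefore maximized by indicators of sets of the sizes in (4). So it is at most $2r^{-4}\log_2q$. Multiplying by the bound for the blocks gives $2r^{-(5+1/k)}\log_2q$. ∎
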